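# Proximal algorithms with tame asymmetric norms converge to local minimizers for almost every smooth coercive objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point algorithm with a quasi distance is known to accumulate at critical points of a coercive function. We determine which critical points it typically reaches. Let the quasi distance come from a tame asymmetric norm on $\mathbb R^n$, a class containing all polyhedral, $\ell^p$ and semialgebraic norms. Let the regularization parameters be bounded above and away from zero. For every coercive $C^3$ function and every starting point, after an arbitrarily small random smooth perturbation of the function, the exact algorithm almost surely converges linearly to a local minimizer. The norm need not be smooth or strictly convex. Two examples delimit the result. For the $\ell^1$ norm, an exceptional objective can send an open set of starting points to a saddle. For the metric $\sum_i|x_i-y_i|^\nu$ on $\mathbb R^4$, with $1/2<\nu<1$ and a large parameter, this happens for an open set of objectives.

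**Keywords** Proximal point methods · Quasi distances · Coercivity · Saddle points · Prevalence · Traveler problem

## 1 Introduction

Martinet (1970) proposed to minimize $f:\mathbb R^n\to\mathbb R$ by repeatedly penalizing it with the squared Euclidean distance to the current point. When the cost of a move depends on its direction, one uses a quasi distance $q$ instead:
$$x^{k+1}\in\operatorname{argmin}\{f(x)+(\lambda_k/2)\,q^2(x^k,x):x\in\mathbb R^n\}.\tag{1.1}$$

Moreno et al. (2012) proved that bounded sequences of this kind converge to critical points under the Kurdyka–Łojasiewicz property. Bento and Soubeyran (2015) allowed inexact steps. Papa Quiroz, Soubeyran and Oliveira (2023) replaced that property by coercivity and proved that accumulation points are critical. They read (1.1) as the route of a traveler and asked where the tour ends. For general nonconvex functions, these results do not distinguish a minimizer from a saddle.

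For the Euclidean distance the distinction is understood. Lee et al. (2019) proved that, for $C^2$ functions with Lipschitz gradient and small steps, almost no starting point leads to a strict saddle. Davis and Drusvyatskiy (2022) treated damped iterations for weakly convex functions. Muşat and Boumal (2025, 2026) extended the theory to Hadamard manifolds and to varying steps. Jacobs et al. (2026) and Long et al. (2026) study saddle escape for particular non-Euclidean methods, in reparameterized or stochastic models.

The general avoidance theorems linearize the iteration at the saddle, and they need preimages of null sets to be null. Both ingredients fail for the weighted asymmetric $\ell^1$ cost, which is the standard example in the literature on (1.1). We know of no earlier avoidance theorem for (1.1) that covers this cost.

Our main result is Theorem 5.1:

> If $q$ comes from a tame asymmetric norm and the $\lambda_k$ lie in a compact subset of $(0,\infty)$, then for almost every coercive $C^3$ objective the sequence (1.1) from a given point is unique and converges linearly to a local minimizer.

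"Almost every" is meant in the sense of prevalence (Hunt et al., 1992), with an explicit random perturbation. Unlike in the Euclidean case, randomizing only the starting point is not enough (Example 5.1). The conclusion can also fail for a quasi distance that does not come from a norm (Theorem 6.1).

The proof first shows that the iterates approach their limit along a nonlinear eigenvector of the Hessian. This uses a monotone Rayleigh quotient, an idea found in Hynd and Lindgren (2017) for homogeneous convex functionals and in Kurdyka et al. (2000) for analytic gradient flows. We then measure the difference of two sequences by the Hessian form. For definite forms this device is classical in evolution problems (Mielke and Theil, 2004), and Lee et al. (2019) use an indefinite form for linearized coordinate descent. Here the form is indefinite and the iteration is nonsmooth, and the eigenvector is what controls the errors.

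Section 2 collects the tools and Section 3 states the assumptions. Section 4 studies the algorithm near a critical point. Section 5 proves the main theorem, and Section 6 gives the counterexample for concave costs. Sections 7 and 8 contain the application to the traveler and the conclusions.

## 2 Basic facts

The Euclidean norm is $\|\cdot\|$. For a symmetric matrix $A$ we write $Q(x)=\langle Ax,x\rangle$. The notation $a\asymp b$ means that each quantity is at most a constant times the other.

### 2.1 Asymmetric norms and quasi distances

An *asymmetric norm* is a convex, positively homogeneous function $\gamma:\mathbb R^n\to\mathbb R$ that is positive away from $0$. It defines the quasi distance $q(x,y)=\gamma(x-y)$. Put $c=\gamma^2/2$. Then
$$g\in\partial c(u)\iff \langle g,u\rangle=\gamma(u)^2\ \text{ and }\ \langle g,\cdot\rangle\le\gamma(u)\gamma(\cdot).\tag{2.1}$$
In particular, $\|g\|\asymp\|u\|$ whenever $g\in\partial c(u)$.

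Let $P(m)$ be the minimizer of $c(u)+\frac12\|u-m\|^2$. We use the following facts (Moreau, 1965).

- $g\in\partial c(u)$ if and only if $u=P(u+g)$.
- The minimal value, as a function of $m$, has gradient $m-P(m)$.
- $P$ is the $1$-Lipschitz gradient of a convex function. So $P'(m)$ is symmetric and $0\preceq P'(m)\preceq I$ wherever it exists.

Here $P$ is also positively homogeneous, and $P(m)\ne0$ for $m\ne0$.

**Definition 2.1** Let $\mathcal R$ be the largest open set on which $P$ is $C^1$. We call $\gamma$ *tame* if $\mathcal R$ has full measure.

The set $\mathcal R$ is a cone, and $P'$ is constant along its rays.

**Example 2.1** A map definable in an o-minimal structure is $C^1$ on each piece of a finite partition of its domain into $C^1$ manifolds (van den Dries and Miller, 1996). Hence every definable $\gamma$ is tame. This covers semialgebraic norms, all $\ell^p$ and Schatten norms, and
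$$q(x,y)=\sum_i\max\{c_i^+(y_i-x_i),\,c_i^-(x_i-y_i)\},\qquad c_i^\pm>0.\tag{2.2}$$
By the inverse function theorem, every $\gamma$ that is $C^2$ away from $0$ is also tame.

### 2.2 Admissible matrices

For a symmetric matrix $A$, define its set of eigenvectors relative to $\gamma$ by
$$E(A)=\{e:\ \gamma(e)=1,\ Ae\in\mu\,\partial c(e)\text{ for some }\mu>0\}.$$
By (2.1), necessarily $\mu=Q(e)$. Put $m(e)=e+Ae/Q(e)$, so that $P(m(e))=e$.

**Definition 2.2** The matrix $A$ is *admissible* if it is invertible, $E(A)$ is finite, and every $e\in E(A)$ satisfies
$$m(e)\in\mathcal R,\qquad \det(I-W+WAW)\ne0,\quad\text{where }W=P'(m(e)).$$

**Proposition 2.1** *If $\gamma$ is tame, almost every symmetric matrix is admissible.*

*Proof* Consider the triples $(m,\mu,B)$ with $\|m\|=1$, $\mu>0$, and $B$ symmetric of order $n-1$. They form a manifold of dimension $n(n+1)/2$. Write $u=P(m)$ and $g=m-u$.

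Where $u_i\ne0$, let $\Phi_i(m,\mu,B)$ be the unique symmetric $A$ that satisfies $Au=\mu g$ and becomes $B$ when row and column $i$ are deleted. The map $\Phi_i$ is locally Lipschitz between manifolds of equal dimension, and it is $C^1$ where $m\in\mathcal R$.

The triples with $m\notin\mathcal R$ form a null set. For fixed $m\in\mathcal R$ and $W=P'(m)$, the determinant of $I-W+WAW$ is a polynomial in $(\mu,B)$. It is nonzero at the positive definite matrix
$$A=\frac{gg^T}{\langle g,u\rangle}+I-\frac{uu^T}{\|u\|^2},$$
which satisfies $Au=g$. So the triples where it vanishes also form a null set. The images of both null sets under $\Phi_i$ are null. By Sard's theorem, so is the set of critical values of $\Phi_i$.

Let $A$ be invertible and outside these sets for every $i$. Each $e\in E(A)$ gives a preimage $(m(e)/\|m(e)\|,Q(e),B)$ of $A$ under some $\Phi_i$, so it satisfies the two displayed conditions of Definition 2.2. Since $\Phi_i$ is injective near this preimage, $e$ is isolated in $E(A)$. Finally, $Q(e)\asymp\|Ae\|$ is bounded away from zero on $E(A)$. Hence $E(A)$ is compact, and therefore finite. ∎

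### 2.3 Random perturbations

Fix a countable family of smooth compactly supported cutoffs $\chi$ such that, for any two disjoint compact sets, some $\chi$ equals $0$ near the first and $1$ near the second. It suffices to take one cutoff for each disjoint pair of finite unions of closed rational balls.

Enumerate as $\phi_1,\phi_2,\dots$ the nonzero products of these cutoffs with rational polynomials of degree at most two. Choose any $a_j>0$ with $\sum_j a_j\|\phi_j\|_{C^j}<\infty$, and set
$$p_\omega=\sum_j a_j\omega_j\phi_j,\qquad \omega_j\text{ independent and uniform on }[-1,1].\tag{2.3}$$
The function $p_\omega$ is smooth and bounded. By choosing the $a_j$ small, it can be made as small as desired in any $C^r$ norm. Fubini's theorem gives:

**(F)** A Borel set of parameters $\omega$ has probability zero if, for some $j$, it meets every line parallel to the $j$th axis in a countable set.

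**Proposition 2.2** *Let $\gamma$ be tame and $f\in C^3$. For almost every vector $v$ and symmetric matrix $B$, every critical point of $f(x)+\langle v,x\rangle+\frac12\langle Bx,x\rangle$ has an admissible Hessian. The same holds almost surely for $f+p_\omega$.*

*Proof* Let $\mathcal N$ be a Borel null set containing the inadmissible matrices. The exceptional pairs $(v,B)$ lie in the image of $\mathbb R^n\times\mathcal N$ under the $C^1$ map
$$(x,A)\mapsto\big(-\nabla f(x)-(A-\nabla^2f(x))x,\ A-\nabla^2f(x)\big).$$
This image is null.

For the second claim, fix a ball and a cutoff $\chi$ equal to $1$ near it. The event that the ball contains a critical point with Hessian in $\mathcal N$ is measurable, being the projection of a Borel set. Condition on all coefficients except those of $\chi x_i$ and $\chi x_ix_l$, and apply the first claim. Countably many balls cover $\mathbb R^n$. ∎

## 3 The problem

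We study $\min\{f(x):x\in\mathbb R^n\}$ under the following assumptions.

**(H₁)** $f:\mathbb R^n\to\mathbb R$ is of class $C^3$.

**(H₂)** $f$ is coercive.

**(H₃)** $q(x,y)=\gamma(x-y)$, where $\gamma$ is a tame asymmetric norm.

**(H₄)** $\{\lambda_k\}$ is a fixed sequence in a compact subset of $(0,\infty)$.

Write $\underline\lambda=\liminf_k\lambda_k$ and $\Lambda=\frac32\underline\lambda$.

## 4 Proximal algorithm with quasi distance (PAQ) near a critical point

**PAQ**

**Initialization:** Take $x^0\in\mathbb R^n$.

**Main Step:** Given $x^k$, take any $x^{k+1}$ satisfying (1.1).

No stopping test is used. Throughout this section (H₁)–(H₄) hold, so each subproblem has a solution. Put $u^k=x^k-x^{k+1}$. Optimality gives
$$g^k:=\nabla f(x^{k+1})/\lambda_k\in\partial c(u^k),\qquad f(x^k)-f(x^{k+1})\ge\lambda_kc(u^k).\tag{4.1}$$

**Proposition 4.1** *Suppose that all critical points of $f$ are nondegenerate and that $\nabla f(x^0)\neq0$. Then $f(x^k)$ decreases strictly and $x^k$ converges to a critical point $\bar x$. Moreover, for some $\theta\in(0,1)$ and all large $k$, we have $\|x^k-\bar x\|\le\theta^k$ and*
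$$\|x^k-\bar x\|^2\asymp\|x^{k+1}-\bar x\|^2\asymp\|u^k\|^2\asymp f(x^k)-f(\bar x).\tag{4.2}$$

*Proof* We have $\|u^k\|\asymp\|\nabla f(x^{k+1})\|$. If $u^k=0$, then $x^k$ is critical, and so $u^{k-1}=0$ when $k\ge1$. Going backwards, $x^0$ would be critical. Thus every step is nonzero and the decrease is strict.

By coercivity and (4.1), the sequence is bounded and $u^k\to0$. Its accumulation points form a connected set of critical points. These are isolated, so the sequence converges.

Normalize $\bar x=0$ and $f(0)=0$. For large $k$, nondegeneracy gives $\|u^k\|\asymp\|x^{k+1}\|$. Hence
$$\|x^k\|^2\le C_1\|u^k\|^2\le C_2\big(f(x^k)-f(x^{k+1})\big)\le C_2f(x^k)\le C_3\|x^k\|^2.$$
This proves (4.2) and the geometric decay of $f(x^k)$. ∎

A *rational cone* is the set of positive multiples of an open ball with rational center and radius. It is convex.

**Theorem 4.1** *In the setting of Proposition 4.1, suppose that $A=\nabla^2f(\bar x)$ is admissible. Then:*

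*(i) $(x^k-\bar x)/\gamma(x^k-\bar x)$ converges to some $e\in E(A)$.*

*(ii) There are a rational cone $\mathcal C$ and $\kappa>0$ such that $u^k+g^k\in\mathcal C$ for large $k$, and*
$$\Lambda\langle g-g',u-u'\rangle+Q(u-u')\ge\kappa\|u-u'\|^2\tag{4.3}$$
*whenever $g\in\partial c(u)$, $g'\in\partial c(u')$, and $u+g,\ u'+g'\in\mathcal C$.*

*Proof* Normalize $\bar x=0$ and $f(0)=0$, and take $k$ large. Set
$$r_k=\gamma(x^k),\qquad t_k=\gamma(u^k)/r_k,\qquad R_k=Q(x^k)/r_k^2.$$

*Step 1: the quotient $R_k$ converges.* Comparing $x^{k+1}$ with $0$ in (1.1) gives $f(x^{k+1})\le\lambda_kr_k^2(1-t_k^2)/2$. With (4.2), this shows that $t_k$ stays in a compact subset of $(0,1)$. Also $R_k\asymp1$, by (4.2).

The point $(1-t_k)x^k$ costs as much to reach from $x^k$ as $x^{k+1}$ does. Therefore $f(x^{k+1})\le f((1-t_k)x^k)$, and Taylor's formula gives
$$R_{k+1}\le\beta_k^2R_k+O(r_k),\qquad \beta_k=(1-t_k)r_k/r_{k+1}.$$
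The triangle inequality gives $\beta_k\le1$. Since $\sum r_k<\infty$, the quotient $R_k$ converges to some $\mu>0$. It follows that $\beta_k\to1$.

*Step 2: limit directions are eigenvectors.* Take any subsequence along which $x^k/r_k\to x$, $x^{k+1}/r_{k+1}\to y$, $t_k\to t$ and $\lambda_k\to\lambda$. By Step 1, $x^{k+1}/r_k\to(1-t)y$. Rescaling (1.1) and passing to the limit shows that $(1-t)y$ minimizes
$$z\mapsto\tfrac12Q(z)+\lambda c(x-z)\tag{4.4}$$
on $\mathbb R^n$. We have $Q(x)=Q(y)=\mu$ and $\gamma(x-(1-t)y)=t$. So $(1-t)x$ gives the same value and is also a minimizer. Its optimality condition is
$$(1-t)Ax\in\lambda t\,\partial c(x).$$
Thus $x\in E(A)$ and $(1-t)\mu=\lambda t$. This applies to every accumulation point of $x^k/r_k$, so $y\in E(A)$ as well.

*Step 3: $x=y$.* Write $x=(1-t)y+tw$, where $\gamma(w)=1$. The linear form $\langle Ax/\mu,\cdot\rangle$ is at most $\gamma$ and equals $1$ at $x$. It therefore equals $1$ at $y$, that is, $\langle Ax,y\rangle=\mu$.

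Every $z$ in the segment $[x,y]$ then satisfies
$$\gamma(z)\le1,\qquad \langle Az/\mu,z\rangle=1,\qquad\langle Az/\mu,\cdot\rangle\le\gamma.$$
By (2.1), the whole segment lies in the finite set $E(A)$. Hence $x=y=w$.

Consecutive differences of $x^k/r_k$ thus tend to zero. This sequence has finitely many accumulation points, so it converges to some $e$. This proves (i). The same limits give
$$(u^k+g^k)/\gamma(u^k)\to e+Ae/\mu=m(e).\tag{4.5}$$

*Step 4: a second-order condition.* Let $W=P'(m(e))$ and
$$S_\lambda(W)=\lambda(I-W)+W^{1/2}AW^{1/2}.$$
Choose the subsequence in Step 2 with $\lambda=\underline\lambda$. Then $te$ minimizes $\varphi(u)=\frac12Q(e-u)+\lambda c(u)$.

For $h\in\mathbb R^n$ and small $s$, put $m_s=t\,m(e)+sh$, $u_s=P(m_s)$ and $g_s=m_s-u_s$. Then $u_0=te$ and $\lambda g_0=A(e-u_0)$. The formula in Section 2.1 for the gradient of the minimal value gives $\frac{d}{ds}c(u_s)=\langle g_s,\dot u_s\rangle$. Hence
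$$\tfrac{d}{ds}\varphi(u_s)=\langle\lambda g_s-A(e-u_s),\dot u_s\rangle=s\,\langle S_\lambda(W)W^{1/2}h,W^{1/2}h\rangle+o(s).$$
By minimality, $S_{\underline\lambda}(W)$ is positive semidefinite on the range of $W$. It acts as $\underline\lambda I$ on $\ker W$, so $S_{\underline\lambda}(W)\succeq0$.

Now $S_\Lambda(W)=S_{\underline\lambda}(W)+\frac12\underline\lambda(I-W)$ is a sum of two positive semidefinite matrices. A vector $h$ in its kernel satisfies $Wh=h$ and $W^{1/2}Ah=0$. Then $(I-W+WAW)h=0$, and admissibility gives $h=0$. Thus $S_\Lambda(W)\succ0$.

*Step 5: proof of (ii).* There is $\kappa>0$ such that $S_\Lambda(\bar W)\succeq\kappa I$ for all positive semidefinite $\bar W$ in a ball around $W$. Choose a rational cone $\mathcal C\subset\mathcal R$ containing $m(e)$ on which $P'$ stays in this ball. By (4.5), $u^k+g^k\in\mathcal C$ for large $k$.

For two pairs as in (4.3), put $h=(u+g)-(u'+g')$. Let $\bar W$ be the average of $P'$ on the segment joining $u+g$ to $u'+g'$. Then $u-u'=\bar Wh$ and $g-g'=(I-\bar W)h$. The left side of (4.3) equals
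$$\langle S_\Lambda(\bar W)\bar W^{1/2}h,\bar W^{1/2}h\rangle\ge\kappa\|\bar W^{1/2}h\|^2\ge\kappa\|\bar Wh\|^2.\qquad∎$$

We next compare two sequences, possibly generated by objectives that differ by a linear function.

**Definition 4.1** Let $0<\theta<1$. A sequence $\{y^k\}_{k\ge K}$ is a *$(\mathcal C,\theta,K)$-tail* of $f$ with limit $\bar y$ if, for all $k\ge K$, we have $\|y^k-\bar y\|\le\theta^k$ and the vectors
$$u=y^k-y^{k+1},\qquad g=(\nabla f(y^{k+1})-\nabla f(\bar y))/\lambda_k$$
satisfy $g\in\partial c(u)$ and $u+g\in\mathcal C$.

**Lemma 4.1** *Let $A=\nabla^2f(\bar x)$ satisfy (4.3) on $\mathcal C$, and let $\nabla^2f$ be $L$-Lipschitz on the closed ball of radius $2$ about $\bar x$. Let $K$ be so large that $2\lambda_k\ge\Lambda$ for $k\ge K$ and*
$$\varepsilon_K:=\frac{8L^2}{\kappa}\sum_{k\ge K}(k+1)\theta^{2k}\le\frac\kappa2.$$
*Let $\{x^k\}$ and $\{y^k\}$ be $(\mathcal C,\theta,K)$-tails with limits $\bar x$ and $\bar y$, where $d=\|\bar x-\bar y\|\le1$. Then $\xi^k=(x^k-\bar x)-(y^k-\bar y)$ satisfies*
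$$Q(\xi^K)\ge-\varepsilon_K(\|\xi^K\|^2+d^2).$$

*Proof* The difference of the two steps is $\delta^k=\xi^k-\xi^{k+1}$. Let $h^k$ be the difference of the two vectors $g$. Monotonicity of $\partial c$ gives $\langle h^k,\delta^k\rangle\ge0$. With $a=x^{k+1}-\bar x$ and $b=y^{k+1}-\bar y$,
$$\lambda_kh^k=\nabla f(\bar x+a)-\nabla f(\bar x+b)+\int_0^1\big[\nabla^2f(\bar x+sb)-\nabla^2f(\bar y+sb)\big]b\,ds.$$
So $\lambda_kh^k=A\xi^{k+1}+\eta^k$, where $\|\eta^k\|\le L\theta^k(\|\xi^{k+1}\|+d)$. By (4.3),
$$\begin{aligned}Q(\xi^k)-Q(\xi^{k+1})&=2\lambda_k\langle h^k,\delta^k\rangle+Q(\delta^k)-2\langle\eta^k,\delta^k\rangle\\&\ge\tfrac\kappa2\|\delta^k\|^2-\tfrac2\kappa\|\eta^k\|^2.\end{aligned}\tag{4.6}$$

Put $D=\sum_{k\ge K}\|\delta^k\|^2<\infty$. The Cauchy–Schwarz inequality gives $\|\xi^{k+1}\|^2\le2\|\xi^K\|^2+2(k+1)D$. Therefore
$$\|\eta^k\|^2\le4L^2(k+1)\theta^{2k}(\|\xi^K\|^2+D+d^2).$$
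Summing (4.6) and using $\xi^k\to0$, we obtain
$$Q(\xi^K)\ge\tfrac\kappa2D-\varepsilon_K(\|\xi^K\|^2+D+d^2).$$
The claim follows from $\varepsilon_K\le\kappa/2$. ∎

## 5 Proximal algorithm with quasi distance (PAQ) for almost every objective

**Theorem 5.1** *Assume (H₁)–(H₄), let $x^0\in\mathbb R^n$, and let $p_\omega$ be given by (2.3). Almost surely, (PAQ) applied to $F=f+p_\omega$ generates exactly one sequence from $x^0$. This sequence converges R-linearly to a local minimizer of $F$ with positive definite Hessian.*

*Moreover, almost surely the same conclusion holds for Lebesgue almost every starting point.*

The law of $p_\omega$ does not depend on $f$, $q$, $x^0$ or $\{\lambda_k\}$.

*Proof* By coercivity, the pairs formed by $\omega$ and a corresponding sequence from $x^0$ make up a compact set in the product topology. So the parameters for which the first $K$ steps are unique form a Borel set, on which these steps depend continuously on $\omega$. The sets defined in Steps 1 and 2 are therefore Borel. The same is true when $x^0$ is allowed to vary, so the last assertion will follow from Fubini's theorem.

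We use the following observation twice.

**(O)** Suppose that $F$ and $F'$ agree on $\{\chi=0\}$. Suppose also that, for each of them, the first $K$ iterates from $x^0$ are unique and lie in $\{\chi=0\}$. Then these iterates coincide.

Indeed, by induction each of them is the unique minimizer of the same function over $\{\chi=0\}$.

*Step 1: uniqueness.* Suppose that $x^1,\dots,x^K$ are unique, where $K\ge0$, and that the next subproblem has two solutions. One of them differs from $x^K$. Its objective value is below $F(x^K)$, so it differs from all earlier iterates. Choose a cutoff $\chi$ equal to $1$ at this solution, and equal to $0$ at the other solution and at $x^0,\dots,x^K$.

Now fix $K$ and $\chi$, and vary only the coefficient of $\chi$ in (2.3). By (O), all parameters on this line for which the above situation occurs have the same $x^K$. For them, the subproblem has equal minima over $\{\chi=0\}$ and over $\{\chi=1\}$. The first minimum is constant along the line and the second is strictly increasing. So there is at most one such parameter. By (F) and a countable union over $(K,\chi)$, the sequence is almost surely unique.

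*Step 2: countably many ways to fail.* By Proposition 2.2, all critical points of $F$ almost surely have admissible Hessians. Also $\nabla F(x^0)\neq0$ almost surely, by (F). By Proposition 4.1, the sequence converges R-linearly to a critical point $\bar x$, with strictly decreasing values.

Suppose that $A=\nabla^2F(\bar x)$ is not positive definite. Make the following choices in order.

1. Choose a rational vector $v$ such that $w=A^{-1}v$ satisfies $Q(w)<0$.
2. Choose a rational cone $\mathcal C$ and rational numbers $\kappa,\theta,L$ as in Theorem 4.1, Proposition 4.1 and Lemma 4.1.
3. Choose $K$ so large that the hypotheses of Lemma 4.1 hold, $\{x^k\}_{k\ge K}$ is a $(\mathcal C,\theta,K)$-tail of $F$, and
$$Q(w)<-2\varepsilon_K\|w\|^2.\tag{5.1}$$
4. Choose a cutoff $\chi$ equal to $0$ near $\{x^0,\dots,x^K\}$ and to $1$ near $\{x^k:k>K\}\cup\{\bar x\}$. These compact sets are disjoint because the values decrease strictly.

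There are countably many tuples $\tau=(v,\mathcal C,\kappa,\theta,L,K,\chi)$. Let $\mathcal B_\tau$ be the set of $\omega$ for which the sequence is unique, converges to a nondegenerate critical point, and has properties 1–4 with the tuple $\tau$. It remains to show that each $\mathcal B_\tau$ has probability zero.

*Step 3: moving the saddle.* Vary only the coefficient of $\chi\langle v,\cdot\rangle$. Suppose that one such line contains uncountably many points of $\mathcal B_\tau$. The pairs formed by the coefficient and the limit of the sequence make up an uncountable subset of $\mathbb R^{1+n}$, so one of these pairs is not isolated.

We thus obtain objectives from $\mathcal B_\tau$,
$$F\quad\text{and}\quad F_i=F+s_i\chi\langle v,\cdot\rangle,\qquad 0\ne s_i\to0,$$
whose sequences $\{x^k\}$ and $\{y_i^k\}$ have limits $\bar x$ and $\bar y_i$, with $\bar y_i\to\bar x$.

At $\bar y_i$ and at $y_i^k$ for $k>K$, we have $\nabla F_i=\nabla F+s_iv$. Hence $\{y_i^k\}_{k\ge K}$ is also a $(\mathcal C,\theta,K)$-tail of $F$. Moreover $\nabla F(\bar y_i)=-s_iv$. With $A=\nabla^2F(\bar x)$, this gives
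$$(\bar y_i-\bar x)/s_i\to-A^{-1}v=-w.$$

By (O), $y_i^K=x^K$. So in Lemma 4.1 we have $\xi^K=\bar y_i-\bar x$, and for large $i$
$$Q(\bar y_i-\bar x)\ge-2\varepsilon_K\|\bar y_i-\bar x\|^2.$$
Dividing by $s_i^2$ and passing to the limit contradicts (5.1). Every such line therefore meets $\mathcal B_\tau$ in a countable set, and (F) completes the proof. ∎

For strictly convex definable norms, a condition on the Hessians alone is enough.

**Theorem 5.2** *Assume (H₁)–(H₄), and let $\gamma$ be definable with a strictly convex unit ball. Suppose that every critical point of $f$ has an admissible Hessian. Then, for almost every $x^0$, every sequence generated by (PAQ) converges R-linearly to a local minimizer.*

By Proposition 2.2, the Hessian condition holds after adding $\langle v,x\rangle+\frac12\langle Bx,x\rangle$ to $f$, for almost every $v$ and $B\succ0$.

*Proof* The critical points are countable, so we may assume $\nabla f(x^0)\ne0$. Suppose that $x^k\to\bar x$ and that $Q(w)<0$ for a unit vector $w$. Choose data $(\mathcal C,\kappa,\theta,L,K)$ from a countable family, as in the previous proof, with $\varepsilon_K<-Q(w)$.

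Let $N$ be the closure of the set of first points of all $(\mathcal C,\theta,K)$-tails with limit $\bar x$. Then $x^K\in N$. By Lemma 4.1, $Q(y-y')\ge-\varepsilon_K\|y-y'\|^2$ for $y,y'\in N$. So $N$ meets each line parallel to $w$ at most once, and it is null.

Strict convexity makes $J=(\partial c)^{-1}$ single valued. By (4.1),
$$x^k=G_k(x^{k+1}),\qquad G_k(y)=y+J(\nabla f(y)/\lambda_k).$$
Since $J$ is definable, $\mathbb R^n$ is a countable union of sets on which $G_k$ is Lipschitz. Thus $G_k$ maps null sets to null sets. Hence $x^0$ lies in one of countably many null sets $G_0\circ\dots\circ G_{K-1}(N)$. ∎

**Example 5.1** *For the $\ell^1$ norm, a random starting point alone does not suffice.* On $\mathbb R^2$, let
$$f(x,y)=\tfrac12x^2+a(x)y+\tfrac12b(x)y^2+y^4,$$
with smooth functions $a$ and $b$ such that:

- $a=0$ on $(-\infty,3]$, $0\le a(x)\le x$ on $[3,4]$, and $a(x)=x$ on $[4,\infty)$;
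- $b\ge-1$ everywhere, $b=-1$ on $(-\infty,1]$, and $b$ is a constant larger than $\max(a')^2$ on $[2,\infty)$.

Then $f$ is coercive, the origin is a nondegenerate saddle, and $f$ is strictly convex near $[2,5]\times\{0\}$. Take $\lambda_k=\lambda$ large, so that all steps from a neighborhood of $[0,5]\times\{0\}$ are short.

For $0<x\le5$, the successor of $(x,0)$ is $(\lambda x/(1+\lambda),0)$. For $x\ge5/2$, this follows from (4.1) and convexity. For $x<5/2$, it follows from $a=0$, $b\ge-1$ and $\|u\|_1^2\ge\|u\|^2$.

By (4.1) and convexity again, the point
$$(x,0)+(x/\lambda)(1-s,s),\qquad 4<x<5,\quad 0<s<1,$$
has successor $(x,0)$. These points form an open set, and all their sequences converge to the saddle.

## 6 Proximal algorithm with quasi distance (PAQ) for concave costs

Papa Quiroz et al. (2023) assume $q(x,y)\le\beta\|x-y\|$ and ask what survives without this bound. Theorem 5.1 does not, even for a translation invariant metric.

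**Theorem 6.1** *On $\mathbb R^4$, let $q(x,y)=\sum_i|x_i-y_i|^\nu$ with $1/2<\nu<1$. There is a coercive quartic polynomial $f_0$ with the following property. For every sufficiently large constant parameter $\lambda_k=\lambda$, there are a nonempty open set $V$ and $\eta>0$ such that, whenever $\|f-f_0\|_{C^2}<\eta$, every (PAQ) sequence starting in $V$ converges to a nondegenerate saddle of $f$.*

The proof rests on an attracting cycle in $\mathbb R^3$. In this section coordinates are numbered from $0$. Put
$$d_0=(-19,6,5),\quad d_1=(6,-1,-2),\quad d_2=(5,-2,-1),\quad d_3=(1,-1,-\tfrac1{13}),$$
and $\sigma^*=(-19,\,1.7,\,4.9)$.

**Lemma 6.1** *Let $\epsilon>0$ be small enough. Suppose that $\|\sigma^0-\sigma^*\|\le\epsilon$ and that each step of a finite or infinite sequence satisfies*
$$\|\sigma^{k+1}-\sigma^k-\epsilon^jd_j\|\le3\epsilon^{j+1},$$
*where the type $j\in\{0,1,2,3\}$ is the index of a largest entry of $(\sigma_0^k,\epsilon\sigma_1^k,\epsilon^2\sigma_2^k,0)$. Then $\|\sigma^k\|\le30$ for all $k$.*

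*Proof* Let $z$ be near $z^*=(4.3,\,0.1)$. Start at $(-19,6-z_1,5-z_2)$. Follow $d_1$ until $\sigma_1=0$, then $d_2$ until $\sigma_2=0$, then $d_3$ until $\sigma_0=0$. The three durations are
$$6-z_1,\qquad 2z_1-z_2-7,\qquad 18-4z_1+5z_2.$$
The path ends at $(0,-\Psi(z))$, where
$$\Psi(z)=\big(4+3z_2,\ (18-4z_1+5z_2)/13\big).$$
Adding $d_0$ returns to the initial form, with $\Psi(z)$ in place of $z$. For $z=z^*$ the cycle is
$$\sigma^*\to(-8.8,\,0,\,1.5)\to(-1.3,\,-3,\,0)\to(0,\,-4.3,\,-0.1)\to\sigma^*.$$
The affine map $\Psi$ fixes $z^*$, and its eigenvalues have modulus $\sqrt{12/13}$. So it maps a small closed elliptical disc $Z$ centered at $z^*$ into its interior.

Suppose that the sequence is at $(-19+\zeta,6-z_1,5-z_2)$, with $z\in Z$ and $|\zeta|\le4\epsilon$. Steps of types $1,2,3$ strictly decrease $\sigma_1$, $\sigma_2$ and $\sigma_1-\epsilon\sigma_2$. So the sequence takes steps of type $1$ until $\sigma_1-\epsilon\sigma_2$ crosses zero. It then takes steps of type $2$ until $\sigma_2$ crosses zero, and of type $3$ until $\sigma_0$ crosses zero. Throughout, it stays within $O(\epsilon)$ of the path above.

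At that moment $0\le\sigma_0\le2\epsilon^3$, and one step of type $0$ follows. The sequence is again of the initial form, with $|\zeta|\le4\epsilon$ and with new parameter $\Psi(z)+O(\epsilon)\in Z$. Induction completes the proof. ∎

*Proof of Theorem 6.1* Fix $\epsilon$ as in the lemma. The matrix $B$ with columns $-d_0,-d_1,-d_2$ is symmetric, has determinant $2$, and is negative on $(0,1,-1)$. For $x\in\mathbb R^4$, put $\Sigma=\sum_ix_i$ and $\tilde x=(x_0,\epsilon x_1,\epsilon^2x_2)$. Define the symmetric matrix $A$ by
$$\langle Ax,x\rangle=\alpha\Sigma^2-2\epsilon^3\Sigma\langle d_3,\tilde x\rangle+\langle B\tilde x,\tilde x\rangle.$$
Take $\alpha$ so large that $A$ is invertible and all its entries are at least $2$. The matrix $A$ is indefinite, and
$$\big(\epsilon^{-i}(A_{3j}-A_{ij})\big)_{i=0,1,2}=\begin{cases}\epsilon^jd_j+\epsilon^3d_3,&j\le2,\\ \epsilon^3d_3,&j=3.\end{cases}\tag{6.1}$$

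Let $f_0=\frac12\langle Ax,x\rangle+\|x\|^4$. Given a small $\delta>0$, choose $\rho\le1$ and $\eta\le1$ so that $\|\nabla^2f-A\|\le\delta$ on $\{\|x\|\le\rho\}$ whenever $\|f-f_0\|_{C^2}<\eta$. These functions have a common lower bound. So for large $\lambda$, every step from $\{\|x\|\le\rho/2\}$ has length at most $\rho/2$. The constants in $O(\cdot)$ below depend only on $\epsilon$, $A$ and $\nu$.

*Step 1: only one coordinate moves.* Suppose that a step $u$ has two nonzero coordinates. Take $h\ne0$, supported on them, along which $q$ has zero derivative at $u$. The second derivative of the subproblem along $h$ is at most
$$\big(\|A\|+\delta-\lambda\nu(1-\nu)\big)\|h\|^2,$$
because $q(0,u)|u_i|^{\nu-2}\ge|u_i|^{2\nu-2}\ge1$. This is negative for large $\lambda$, which contradicts minimality.

*Step 2: step lengths vary slowly.* Put $w^k=-\nabla f(x^k)$ and $r_k=\|w^k\|_\infty$. If $r_k>0$, the step is nonzero, since $2\nu>1$. By Step 1 it equals $\pm t_ke_j$ with $t_k>0$, and it minimizes $f$ among the eight coordinate moves of length $t_k$. Hence $\pm w_j^k=r_k+O(t_k)$.

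Optimality in the length gives $\lambda\nu t_k^{2\nu-1}=r_k+O(t_k)$. We also have $t_k\le t_k^{2\nu-1}$ and $r_{k+1}=r_k+O(t_k)$. So, while the iterates stay in the ball of radius $\rho/2$,
$$r_k=\lambda\nu t_k^{2\nu-1}(1+O(1/\lambda)),\qquad t_k=O(r_k/\lambda),\qquad t_{k+1}/t_k=1+O(1/\lambda).\tag{6.2}$$

*Step 3: reduction to the lemma.* Define
$$S_i^k=\frac{f(x^k)-f(x^k+t_ke_i)}{t_k^2}=\frac{w_i^k}{t_k}-\frac{A_{ii}}2+O(\delta),$$
and $\sigma_i^k=\epsilon^{-i}(S_i^k-S_3^k)$ for $i=0,1,2$.

Suppose that $w^k$ has positive entries and that $\|\sigma^k\|\le30$. Then $w_i^k=r_k+O(t_k)$ for all $i$. So the step is $+t_ke_j$, where $j$ maximizes $S_j^k$. This is the selection rule of Lemma 6.1. Furthermore,
$$w^{k+1}=w^k-t_k(Ae_j+O(\delta)).\tag{6.3}$$
Thus $w^{k+1}$ has positive entries and $r_{k+1}\le r_k-t_k$. By (6.2) and (6.3), $\sigma^{k+1}-\sigma^k$ equals the vector (6.1) up to $O(\delta+1/\lambda)$. Choose $\delta$ small, and then $\lambda$ large, so that this error is at most $\epsilon^4$.

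*Step 4: the starting set.* Take a small $r>0$, and put $t=(r/(\lambda\nu))^{1/(2\nu-1)}$ and $\sigma_3^*=0$. By the inverse function theorem, there is $x^0$ near $0$ with
$$-\partial_if_0(x^0)=r+t(\epsilon^i\sigma_i^*+A_{ii}/2),\qquad i=0,\dots,3.$$
By (6.2), $t_0=t(1+O(1/\lambda))$. Hence $\sigma^0=\sigma^*+O(\delta+1/\lambda)$, which we may assume lies within $\epsilon$ of $\sigma^*$. Also $w^0$ has positive entries, and $\|x^0\|+r_0<\rho/2$ when $r$ is small. These properties persist if $x^0$ moves slightly and $w^0$ changes by at most $\delta t$. So they hold on a neighborhood $V$ of $x^0$, after decreasing $\eta$.

By induction, Step 3 and Lemma 6.1 apply at every iteration. Indeed, $\sum_{i\le k}t_i\le r_0$ keeps the iterates in the ball of radius $\rho/2$. The sequence converges, and $r_k\to0$ by (6.2). Its limit is a critical point whose Hessian is within $\delta$ of $A$, so it is a nondegenerate saddle. ∎

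## 7 Application to location theory: where the tour ends

In the model of Papa Quiroz et al. (2023), $f(y)$ is the gap between the best possible utility and the utility of location $y$, and $q(x,y)$ is the travel cost. A traveler who makes the best move in each period follows (PAQ).

Suppose that costs are proportional to distance, with direction-dependent rates as in (2.2), and that (H₄) holds. By Theorem 5.1, for almost every smooth utility that tends to $-\infty$ at infinity, the tour converges to a location strictly better than all nearby ones. This holds however unequal the rates are. By Theorem 4.1, the traveler also arrives from a definite direction.

Economies of scale can change the outcome. With the concave costs of Theorem 6.1, in a four-dimensional space of locations, the traveler can converge to a place that has better locations arbitrarily close by. Small changes in the utility or in the point of departure do not prevent this.

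## 8 Conclusions

For tame asymmetric norms and parameters satisfying (H₄), the exact proximal algorithm converges to a local minimizer for almost every coercive $C^3$ objective. Example 5.1 shows that some objectives must be excluded, even with a random starting point. Theorem 6.1 shows that the result does not extend to all quasi distances.

We do not know whether tameness can be removed. The proof needs it to obtain (4.3) on a whole cone. Nonsmooth objectives and inexact steps are not covered, and the comparison in Step 1 of Theorem 4.1 uses exact minimization.
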